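# The Tikhonov Regularization Method for Set-Valued Variational Inequalities on Locally Contractible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove convexity from He's theorem on the Tikhonov regularization of set-valued variational inequalities. The feasible set may be any closed, locally contractible subset of $\mathbb R^n$ with nonzero Euler characteristic, and the mapping is upper semicontinuous with compact acyclic values. Solutions are defined by a normal cone derived from the weak slope, which is the usual normal cone on convex sets. Under a coercivity condition weaker than He's, all regularized problems are solvable, their solutions are uniformly bounded, and their cluster points solve the original problem. For continuously differentiable constraints, these solutions satisfy sequential Karush–Kuhn–Tucker conditions without a constraint qualification. Examples show that neither topological hypothesis on the feasible set can be deleted, and that the theorem is false for the Clarke and the limiting normal cones.

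## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty and closed, and let $F:K\to2^{\mathbb R^n}$. We study the problem $\mathrm{GVIP}(F,K)$ of finding $x\in K$ with

$$0\in F(x)+N_K(x),\tag{1.1}$$

and write $\mathrm{SOL}(F,K)$ for its solution set. For convex $K$, $N_K$ is the normal cone of convex analysis, and (1.1) says that $x$ minimizes $\langle x^*,\cdot\rangle$ over $K$ for some $x^*\in F(x)$. For general $K$, (1.1) will mean that $x$ is a critical point of this linear function on $K$ in the sense of the weak slope [1]; see Definition 3.1.

The Tikhonov method replaces $F$ by $F+\varepsilon I$, where $I$ is the identity, and lets $\varepsilon\to0+$. Improving results of Qi [2] and Konnov [3], He [4, Theorems 4.1 and 4.5] obtained the following theorem without monotonicity.

**Theorem 1.1.** *Let $K$ be closed and convex, and let $F$ be upper semicontinuous with nonempty compact convex values. Suppose that each $x\in K$ of sufficiently large norm admits $y\in K$ with $\|y\|<\|x\|$ and $\inf_{x^*\in F(x)}\langle x^*,x-y\rangle\ge0$. Then the sets $\mathrm{SOL}(F+\varepsilon I,K)$, $\varepsilon>0$, are nonempty and uniformly bounded, and their cluster points as $\varepsilon\to0+$ lie in $\mathrm{SOL}(F,K)$.*

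Related regularization theorems are known for equilibrium problems [5], inverse variational inequalities [6], and Brézis pseudomonotone operators in Banach spaces [7]. All of them assume a convex feasible set.

On compact nonconvex sets there are existence theorems which combine a topological hypothesis with a regularity hypothesis. The set is taken to be epi-Lipschitz [8], an $\mathcal L$-retract [9], the zero set or a sublevel set of a nondegenerate Lipschitz function [10, 11], or a region whose active constraints have independent gradients [12]. For subanalytic sets there are also index formulas, such as Kashiwara's [13]. The result closest to ours is that of Cornet and Czarnecki [10], which assumes a nonzero Euler characteristic and a nondegenerate distance function.

Our main result, Theorem 4.1, needs neither convexity nor regularity of this kind. It gives the conclusions of Theorem 1.1 on every closed, locally contractible $K\subset\mathbb R^n$ with nonzero Euler characteristic, for upper semicontinuous $F$ with compact acyclic values, under a weaker coercivity condition (S). Admissible sets include all closed contractible semialgebraic sets, for example complementarity sets, sets of sparse vectors, and sets of matrices of bounded rank. Cusps are allowed. To our knowledge, the existence statement is new in this generality even for compact $K$.

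Theorem 3.3 gives the solutions a concrete meaning. On a locally contractible set, every nonzero normal vector is a limit of scaled generalized gradients of *any* locally Lipschitz penalty function. This removes the nondegeneracy assumption of [10] and yields sequential multiplier rules without a constraint qualification.

He [4] also proposed studying the method for general variational inequalities in the sense of [14]. Theorem 4.5 does this when the inner mapping is proper and has acyclic fibers. The paper ends with examples on the necessity of the hypotheses. All results are finite dimensional.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^n$ is nonempty and closed, $K_r:=\{x\in K:\|x\|\le r\}$, $d_K$ is the distance to $K$, and $B(x,\sigma)$ is an open ball. The set $\limsup_{\varepsilon\to0+}A_\varepsilon$ consists of all limits of sequences $x_k\in A_{\varepsilon_k}$ with $\varepsilon_k\to0+$.

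We write $\partial$ for the Clarke generalized gradient, and $N_K^L$ and $N_K^C$ for the limiting and the Clarke normal cones [15]. Homology has rational coefficients. The Euler characteristic $\chi$ is computed from singular homology, and is defined when that homology has finite total dimension.

**Definition 2.1.**

(i) $K$ is a *neighborhood retract* if there are an open set $O\supset K$ and a continuous $\rho:O\to K$ with $\rho(x)=x$ on $K$. It is an *$\mathcal L$-retract* if, in addition, $\|\rho(z)-z\|\le Ld_K(z)$ on $O$ for some constant $L$.

(ii) The *kernel* $\ker K$ is the set of $y\in K$ such that $[x,y]\subset K$ for all $x\in K$. The set $K$ is *star-shaped* if $\ker K\neq\emptyset$.

(iii) A nonempty compact metric space is *acyclic* if it has the Čech homology of a point.

(iv) A continuous surjection between compact metric spaces is a *Vietoris map* if its fibers are acyclic.

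By Borsuk's theorem, a closed subset of $\mathbb R^n$ is a neighborhood retract if and only if it is locally contractible [16, IV.8]. Closed semialgebraic sets have this property [17]. For a compact neighborhood retract, Čech and singular homology agree and are finite dimensional. Nonempty compact convex sets, and more generally compact contractible sets, are acyclic.

We use three known results. The first combines the Vietoris theorem with the coincidence theorem of Eilenberg and Montgomery [18].

**Lemma 2.2.** *A Vietoris map $p:\Gamma\to C$ induces an isomorphism $p_*$ in Čech homology. If $C$ is a compact neighborhood retract, $h:\Gamma\to C$ is continuous, and the Lefschetz number of $h_*p_*^{-1}$ is nonzero, then $h(\gamma)=p(\gamma)$ for some $\gamma\in\Gamma$.*

The second is the existence of Thom stratifications [19]. It is used only in Proposition 3.8(iii).

**Lemma 2.3.** *Let $\psi:\mathbb R^n\to\mathbb R$ be semialgebraic and $C^1$. There is a finite partition of $\mathbb R^n$ into semialgebraic $C^1$ manifolds, called strata, such that $\psi^{-1}(0)$ is a union of strata, $\psi$ has constant rank on each stratum, and the following holds. If $Y,Z$ are strata, $Y\ni y_k\to x\in Z$, and $\ker d(\psi|_Y)(y_k)\to V$, then $V\supset\ker d(\psi|_Z)(x)$.*

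The third is Hopf's extension theorem combined with Morse's boundary formula [20, 21]. It is used only for counterexamples.

**Lemma 2.4.** *Let $M$ be a compact connected smooth manifold with possibly empty boundary. Let $u$ be a continuous vector field along the boundary, pointing strictly inward on a union $M_-$ of boundary components and strictly outward on the others. If $\chi(M)=\chi(M_-)$, then $u$ extends to a continuous tangent field on $M$ without zeros.*

## 3. Existence of Solutions and Coercivity Conditions

**Definition 3.1.** Let $x\in K$. A vector $\xi\in\mathbb R^n$ is *not normal* to $K$ at $x$ if there are $\sigma,c>0$ and a continuous map $H:(K\cap B(x,\sigma))\times[0,\sigma]\to K$ such that, for all $(y,t)$ in its domain,

$$\|H(y,t)-y\|\le t,\qquad\langle\xi,H(y,t)-y\rangle\ge ct.\tag{3.1}$$

The remaining vectors form the set $N_K(x)$.

Thus $\xi\in N_K(x)$ exactly when the restriction of $-\langle\xi,\cdot\rangle$ to $K$ has zero weak slope at $x$, in the sense of Degiovanni and Marzocchi [1]. A convex normal cone related to the weak slope was introduced in [22]. The cone $N_K(x)$ need not be convex.

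**Proposition 3.2.** *Let $x\in K$.*

(i) *$N_K(x)$ is a cone containing $0$, and the graph of $N_K$ is closed.*

(ii) *$N_K^L(x)\subset N_K(x)$.*

(iii) *Let $v$ be a $C^1$ vector field near $x$. Suppose that, for some $\sigma>0$, its integral curves starting in $K\cap B(x,\sigma)$ stay in $K$ during $[0,\sigma]$. Then $\langle\xi,v(x)\rangle\le0$ for all $\xi\in N_K(x)$.*

(iv) *$\langle\xi,y-x\rangle\le0$ for all $\xi\in N_K(x)$ and $y\in\ker K$. If $K$ is convex, or is a smooth submanifold without boundary near $x$, then $N_K(x)$ is the usual normal cone or normal space.*

(v) *If $K$ is an $\mathcal L$-retract, then $N_K(x)\subset N_K^C(x)$.*

*Proof.* (i) The first assertion is clear. A map $H$ satisfying (3.1) for $(x,\xi)$ also serves every $(x',\xi')$ with $x'\in K\cap B(x,\sigma/2)$ and $\|\xi'-\xi\|<c/2$, with constants $\sigma/2$ and $c/2$. So the complement of the graph is open in $K\times\mathbb R^n$.

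(ii) A proximal normal $\xi$ at $x$ satisfies $\langle\xi,y-x\rangle\le M\|y-x\|^2$ on $K$ for some $M\geq 0$. Then (3.1) would give $ct\le Mt^2$ for all small $t>0$, which is impossible. Now pass to limits using (i).

(iii) Suppose that $\langle\xi,v(x)\rangle>0$, and let $M$ bound $\|v\|$ near $x$. The flow of $v$ at time $t/M$ satisfies (3.1) for sufficiently small constants.

(iv) For the first assertion, apply (iii) to $v(z)=y-z$. For a submanifold, apply it to smooth tangent fields. The reverse inclusions follow from (ii).

(v) If $\xi\notin N_K^C(x)$, there is a unit Clarke tangent vector $w$ with $\langle\xi,w\rangle>0$. We have $d_K(y+tw/2)=o(t)$ as $y\to x$ in $K$ and $t\to0+$. Hence $H(y,t):=\rho(y+tw/2)=y+tw/2+o(t)$ satisfies (3.1) for small $\sigma$ and $c$. □

A *penalty function* for $K$ is a locally Lipschitz function $\psi:\mathbb R^n\to[0,\infty)$ with $\psi^{-1}(0)=K$. For $x\in K$, put

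$$N^\psi(x):=\{0\}\cup\Big\{\lim_{k\to\infty}\lambda_k\zeta_k:\ \lambda_k\ge0,\ \zeta_k\in\partial\psi(y_k),\ y_k\notin K,\ y_k\to x\Big\}.\tag{3.2}$$

The next theorem assumes no error bound for $\psi$ and no estimate for the retraction.

**Theorem 3.3.** *If $K$ is locally contractible, then $N_K(x)\subset N^\psi(x)$ for every penalty function $\psi$ and every $x\in K$.*

*Proof.* Let $\rho:O\to K$ be a neighborhood retraction, and let $\xi\notin N^\psi(x)$. Put $\varphi:=\psi^2$. Then $\partial\varphi(y)\subset2\psi(y)\partial\psi(y)$, so $\partial\varphi=\{0\}$ on $K$. By (3.2), there are $c\in(0,\|\xi\|)$ and $\sigma\in(0,1]$ such that $B(x,3\sigma)\subset O$ and

$$\operatorname{dist}\big(\xi,\mathbb R_+\partial\varphi(y)\big)>c\qquad\text{for all }y\in B(x,3\sigma).$$

The cone $\mathbb R_+\partial\varphi(y)$ is convex. Normalizing the projection of $\xi$ onto its polar cone gives a unit vector $w_y$ with $\langle\xi,w_y\rangle>c$ and $\langle\zeta,w_y\rangle\le0$ for all $\zeta\in\partial\varphi(y)$.

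Let $\delta>0$. Since $\partial\varphi$ is upper semicontinuous, $\max_{\zeta\in\partial\varphi(y')}\langle\zeta,w_y\rangle<\delta'$ for all $(y',\delta')$ near $(y,\delta)$. A smooth partition of unity on $B(x,3\sigma)\times(0,\infty)$ therefore gives a smooth map $w$ on this set with

$$\|w(y,\delta)\|\le1,\qquad\langle\xi,w(y,\delta)\rangle>c,\qquad\max_{\zeta\in\partial\varphi(y)}\langle\zeta,w(y,\delta)\rangle<\delta.\tag{3.3}$$

For $y\in K\cap B(x,\sigma)$, let $z=z(t;y,\delta)$ solve $\dot z=w(z,\delta)$ with $z(0)=y$. This solution exists for $0\le t\le\sigma$, stays in $B(x,2\sigma)$, and is continuous in $(t,y,\delta)$. Integrating (3.3), with the Clarke chain rule for the last inequality, we obtain

$$\|z-y\|\le t,\qquad\langle\xi,z-y\rangle\ge ct,\qquad\varphi(z)\le\delta.\tag{3.4}$$

The first two estimates do not depend on $\delta$. We can therefore choose $\delta$ so small, depending on $t$, that retracting onto $K$ preserves them up to constant factors. For $t>0$, let

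$$m(t):=\inf\Big(\{1\}\cup\Big\{\varphi(z):\|z-x\|\le2\sigma,\ \|\rho(z)-z\|\ge\frac{ct}{2\|\xi\|}\Big\}\Big).$$

The points $z$ in this formula form a compact set disjoint from $K$, so $m(t)>0$. Also, $m$ is nondecreasing. Hence $\delta(t):=\frac1{2t}\int_0^tm(s)\,ds$ is continuous and satisfies $0<\delta(t)<m(t)$.

Define $H(y,0):=y$ and $H(y,t):=\rho(z(t;y,\delta(t)))$ for $0<t\le\sigma$. By (3.4) and the definition of $m$, the retraction moves $z(t;y,\delta(t))$ by less than $ct/(2\|\xi\|)$. Thus

$$\|H(y,t)-y\|\le\tfrac32t,\qquad\langle\xi,H(y,t)-y\rangle\ge\tfrac c2t.$$

The first inequality also shows that $H$ is continuous at $t=0$. So $(y,t)\mapsto H(y,t/2)$ satisfies (3.1) with constant $c/4$, and $\xi\notin N_K(x)$. □

**Corollary 3.4.** (i) *If every point of an open neighborhood of $K$ has a unique nearest point in $K$, as is the case for prox-regular sets, then $N_K=N_K^L$.*

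(ii) *Let $K=\{x:g_i(x)\le0,\ i=1,\dots,l\}$ be locally contractible, where each $g_i$ is $C^1$. Then*

$$N_K(x)\subset M(x):=\Big\{\lim_{k\to\infty}\sum_{i:\,g_i(x)=0}\lambda_i^k\nabla g_i(y_k):\ \lambda_i^k\ge0,\ y_k\to x\Big\}.\tag{3.5}$$

*Proof.* (i) The nearest point map $P$ is a neighborhood retraction. For $y\notin K$ near $K$, the set $\partial d_K(y)$ consists of the single vector $(y-Py)/d_K(y)$ [15, Example 8.53], which is a proximal normal at $Py$. Apply Theorem 3.3 with $\psi=d_K$, and Proposition 3.2(ii).

(ii) Take $\psi=\sum_i\max\{g_i,0\}^2$. Constraints inactive at $x$ contribute nothing to $\nabla\psi$ near $x$. □

*Remark 3.5.* The inclusion $0\in F(x)+M(x)$ is the sequential Karush–Kuhn–Tucker condition. It becomes the exact one whenever $M(x)$ is the convex cone generated by the active gradients at $x$. This is the cone-continuity property of [23].

Next we glue the local maps of Definition 3.1. Gluing by successive composition is the method of [24]. Here the linear function is allowed to vary with a parameter.

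**Lemma 3.6.** *Let $\Gamma$ be a compact metric space. Let $p:\Gamma\to K$ and $v:\Gamma\to\mathbb R^n$ be continuous, with $v(\gamma)\notin N_K(p(\gamma))$ for all $\gamma$. Then there are $\tau,c>0$ and a continuous $D:\Gamma\times[0,\tau]\to K$ such that*

$$\|D(\gamma,t)-p(\gamma)\|\le t,\qquad\langle v(\gamma),D(\gamma,t)-p(\gamma)\rangle\ge ct.\tag{3.6}$$

*Moreover, whenever $v(\gamma)=-p(\gamma)$,*

$$\|D(\gamma,t)\|^2\le\|p(\gamma)\|^2-ct.\tag{3.7}$$

*Proof.* By compactness, there are $\gamma_1,\dots,\gamma_k$, with data $H_i,\sigma_i,c_i$ as in Definition 3.1 for $(p(\gamma_i),v(\gamma_i))$, such that the open sets

$$V_i:=\{\gamma:\|p(\gamma)-p(\gamma_i)\|<\sigma_i/2,\ \|v(\gamma)-v(\gamma_i)\|<c_i/2\}$$

cover $\Gamma$. Take a partition of unity $(\beta_i)$ with $\operatorname{supp}\beta_i\subset V_i$. Put $c:=\min_ic_i/2$ and $\tau:=\min\{c,\min_i\sigma_i/2\}$. Starting from $D_0(\gamma,t):=p(\gamma)$, define

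$$D_i(\gamma,t):=\begin{cases}H_i\big(D_{i-1}(\gamma,t),\beta_i(\gamma)t\big),&\gamma\in V_i,\\ D_{i-1}(\gamma,t),&\gamma\notin\operatorname{supp}\beta_i.\end{cases}$$

Inductively, $\|D_{i-1}-p\|\le t\sum_{j<i}\beta_j\le\sigma_i/2$, so the first expression is defined. The two expressions are given on open sets and agree on their overlap, since $H_i(y,0)=y$. Thus $D_i$ is continuous, and

$$\|D_i-D_{i-1}\|\le\beta_it,\qquad\langle v,D_i-D_{i-1}\rangle\ge(c_i-c_i/2)\beta_it\ge c\beta_it.$$

Summing over $i$ gives (3.6) for $D:=D_k$. If $v(\gamma)=-p(\gamma)$, then $\|D\|^2\le\|p\|^2-2ct+t^2$, and (3.7) follows from $t\le c$. □

Call $x\in K$ *norm-critical* if $-x\in N_K(x)$.

**Lemma 3.7.** *Let $K$ be locally contractible, and let $R>0$.*

(i) *If no norm-critical point has norm $R$, then $K_R$ is a compact neighborhood retract, possibly empty.*

(ii) *If no norm-critical point has norm at least $R$, then the inclusion $K_R\subset K$ induces an isomorphism in singular homology. In particular, $\chi(K)$ is defined and equals $\chi(K_R)$.*

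*Proof.* Suppose that $R'>R$ and that $\Gamma:=\{x\in K:R\le\|x\|\le R'\}$ contains no norm-critical point. We claim that $K_R$ is a deformation retract of $K_{R'}$.

We may assume $\Gamma\neq\emptyset$. Apply Lemma 3.6 with $p(x)=x$ and $v(x)=-x$. For $s\in[0,1]$, let $h_s$ be the identity on $K_R$, and put

$$h_s(x):=D\Big(x,\ s\min\Big\{\tau,\frac{\|x\|^2-R^2}{c}\Big\}\Big),\qquad x\in\Gamma.$$

By (3.7), this is a homotopy of self-maps of $K_{R'}$, and $\|h_1(x)\|^2\le\max\{R^2,\|x\|^2-c\tau\}$. For large $k$, the iterates $h_s^k$ join the identity to a retraction onto $K_R$. This proves the claim.

In case (i), the norm-critical points form a closed set, so the claim applies for some $R'>R$. Compose the resulting retraction with $\rho$ on the open set $\{z\in O:\|\rho(z)\|<R'\}$.

In case (ii), the claim applies for every $R'>R$. The assertion follows because every singular chain of $K$ lies in some $K_{R'}$. □

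We shall compare the following coercivity conditions.

**(A)** There is $r>0$ such that each $x\in K\setminus K_r$ admits $y\in\ker K$ with $\|y\|<\|x\|$ and $\inf_{x^*\in F(x)}\langle x^*,x-y\rangle\ge0$.

**(T)** There is $r>0$ such that, for each $x\in K\setminus K_r$ and $x^*\in F(x)$, some $w$ satisfies $\langle w,x\rangle<0$, $\langle w,x^*\rangle\le0$, and $\langle w,\xi\rangle\le0$ for all $\xi\in N_K(x)$.

**(S$_R$)** $0\notin\theta F(x)+x+N_K(x)$ for all $\theta\ge0$ and all $x\in K$ with $\|x\|=R$.

**(S)** There is $r>0$ such that (S$_R$) holds for all $R>r$.

**Proposition 3.8.** *Let $F$ have nonempty values.*

(i) *(A) $\Rightarrow$ (T) $\Rightarrow$ (S), with the same $r$.*

(ii) *(S) holds if and only if both $\bigcup_{\varepsilon>0}\mathrm{SOL}(F+\varepsilon I,K)$ and the set of norm-critical points are bounded.*

(iii) *The set of norm-critical points is bounded if $K$ is star-shaped or semialgebraic.*

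*Proof.* (i) Under (A), take $w=y-x$ and use Proposition 3.2(iv). Under (T), the inner product of $w$ with $\theta x^*+x+\xi$ is negative for all $\theta\geq0$ and $\xi\in N_K(x)$, so this vector is nonzero.

(ii) Since $N_K(x)$ is a cone, the inclusion $0\in\theta F(x)+x+N_K(x)$ with $\theta>0$ is the regularized problem with $\varepsilon=1/\theta$. For $\theta=0$, it says that $x$ is norm-critical.

(iii) If $y\in\ker K$ and $x$ is norm-critical, then $\langle-x,y-x\rangle\le0$, so $\|x\|\le\|y\|$.

Now let $K$ be semialgebraic. Since $K$ is closed, $K=\bigcup_i\bigcap_j\{P_{ij}\le0\}$ for finitely many polynomials $P_{ij}$ [17, Theorem 2.7.2]. Apply Lemma 2.3 to the $C^1$ penalty function $\psi=\prod_i\sum_j\max\{P_{ij},0\}^2$.

Let $x\ne0$ be norm-critical, and let $Z\subset K$ be its stratum. By Theorem 3.3, $-x=\lim\lambda_k\nabla\psi(y_k)$ with $y_k\to x$. Along a subsequence, the $y_k$ lie in one stratum $Y$ and the spaces $\ker d(\psi|_Y)(y_k)$ converge. These spaces are orthogonal to $\nabla\psi(y_k)$, and their limit contains the tangent space of $Z$ at $x$. Hence $x$ is a critical point of $\|\cdot\|^2$ on $Z$. By the semialgebraic Sard theorem [17], only finitely many values of $\|x\|$ can occur. □

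*Remark 3.9.* For convex $K$ we have $\ker K=K$, so (A) is the condition of Theorem 1.1. Condition (S$_R$) is of Leray–Schauder type. On convex sets, such conditions are familiar from the theory of exceptional families [25].

Condition (S) is strictly weaker than (A) even for $K=\mathbb R^2$. Let $F(x)$ be the closed disc with center $(-x_2,x_1)$ and radius $\|x\|$. It meets the line $\mathbb Rx$ only at $0$, so (S) holds. But the inequality in (A) forces $x-y$ to be a multiple of $(-x_2,x_1)$, and then $\|y\|\ge\|x\|$.

**Theorem 3.10.** *Let $K$ be closed and locally contractible, and let $R>0$. Let $p:\Gamma\to K_R$ be a Vietoris map and $q:\Gamma\to\mathbb R^n$ a continuous map such that*

$$-\theta q(\gamma)-p(\gamma)\notin N_K(p(\gamma))\qquad\text{whenever }\theta\ge0\text{ and }\|p(\gamma)\|=R.\tag{3.8}$$

*Then $\chi(K_R)$ is defined. If it is nonzero, then $-q(\gamma)\in N_K(p(\gamma))$ for some $\gamma\in\Gamma$.*

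*Proof.* By (3.8) with $\theta=0$ and Lemma 3.7(i), $K_R$ is a compact neighborhood retract. Suppose that $\chi(K_R)\ne0$ and that no such $\gamma$ exists. The set

$$\{(\gamma,s)\in\Gamma\times[0,1]:-(1-s)q(\gamma)-sp(\gamma)\in N_K(p(\gamma))\}$$

is compact. It has no point with $s=0$, and so by (3.8) it has none with $\|p(\gamma)\|=R$. Choose $\alpha\in(0,R/2)$ such that $\|p(\gamma)\|<R-2\alpha$ on this set.

Take a continuous $s:\Gamma\to[0,1]$ equal to $0$ where $\|p\|\le R-2\alpha$ and to $1$ where $\|p\|\ge R-\alpha$. Then $v:=-(1-s)q-sp$ satisfies $v(\gamma)\notin N_K(p(\gamma))$ for all $\gamma$. Let $D,\tau,c$ be given by Lemma 3.6, and decrease $\tau$ so that $\tau\le\alpha$.

The map $D$ takes values in $K_R$. Where $\|p\|\le R-\alpha$, this follows from (3.6). Elsewhere $v=-p$, and it follows from (3.7). Thus $h:=D(\cdot,\tau)$ is homotopic to $p$ in $K_R$, and $h_*p_*^{-1}$ is the identity. Its Lefschetz number is $\chi(K_R)\ne0$.

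By Lemma 2.2, $h(\gamma)=p(\gamma)$ for some $\gamma$. This contradicts $\langle v(\gamma),h(\gamma)-p(\gamma)\rangle\ge c\tau>0$. □

**Corollary 3.11.** *Let $K$ be closed and locally contractible, and let $F$ be upper semicontinuous with compact acyclic values. If (S$_R$) holds and $\chi(K_R)\ne0$, then $\mathrm{GVIP}(F,K)$ has a solution in $K_R$.*

*Proof.* The set $\Gamma:=\{(x,x^*):x\in K_R,\ x^*\in F(x)\}$ is compact, and $p(x,x^*):=x$ is a Vietoris map. Apply Theorem 3.10 with $q(x,x^*):=x^*$. □

*Remark 3.12.* For compact $K$, condition (S$_R$) is vacuous for large $R$. On compact $\mathcal L$-retracts with $\chi(K)\neq0$, Proposition 3.2(v) then gives a solution for the Clarke normal cone, in line with [9], where the Lefschetz theorem is also the main tool.

The nondegeneracy assumption of [10] says that vectors $\zeta_k\in\partial d_K(y_k)$ cannot tend to $0$ when $y_k\notin K$ and $y_k\to x\in K$. Under this assumption, $N^{d_K}$ is the normal cone used there. Theorem 3.3 and Corollary 3.11 give a solution for $N^{d_K}$ on every compact locally contractible set with $\chi(K)\ne0$, whether degenerate or not.

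## 4. The Tikhonov Regularization

**Theorem 4.1.** *Let $K\subset\mathbb R^n$ be closed and locally contractible, and let $F:K\to2^{\mathbb R^n}$ be upper semicontinuous with compact acyclic values. Suppose that (S) holds with radius $r$. Then $\chi(K)$ is defined. If $\chi(K)\ne0$, then*

(i) *$\mathrm{SOL}(F+\varepsilon I,K)\ne\emptyset$ for every $\varepsilon>0$;*

(ii) *$\mathrm{SOL}(F+\varepsilon I,K)\subset K_r$ for every $\varepsilon>0$;*

(iii) *$\emptyset\ne\limsup_{\varepsilon\to0+}\mathrm{SOL}(F+\varepsilon I,K)\subset\mathrm{SOL}(F,K)$.*

*Proof.* Fix $R>r$. By Lemma 3.7(ii), $\chi(K)$ is defined and equals $\chi(K_R)$.

(i) The mapping $F+\varepsilon I$ is upper semicontinuous with compact acyclic values. It satisfies (S$_R$), because $N_K(x)$ is a cone and

$$\theta(x^*+\varepsilon x)+x=(1+\theta\varepsilon)\Big(\frac{\theta}{1+\theta\varepsilon}\,x^*+x\Big).\tag{4.1}$$

Hence Corollary 3.11 applies.

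(ii) Take $\theta=1/\varepsilon$ in (S).

(iii) The upper limit is nonempty by (i) and (ii). Let $\varepsilon_k\to0+$, $x_k\to x$ and $x_k^*\in F(x_k)$, with $-x_k^*-\varepsilon_kx_k\in N_K(x_k)$. The graph of $F$ over $K_r$ is compact, so a subsequence of $(x_k^*)$ converges to some $x^*\in F(x)$. Proposition 3.2(i) gives $-x^*\in N_K(x)$. □

**Corollary 4.2.** *Let $K$ be closed, and either semialgebraic with $\chi(K)\ne0$, or star-shaped and locally contractible. Let $F$ be upper semicontinuous with compact acyclic values. Then conclusions (i)–(iii) of Theorem 4.1 hold for some $r$ if and only if the possibly empty set $\bigcup_{\varepsilon>0}\mathrm{SOL}(F+\varepsilon I,K)$ is bounded. In particular, they hold under (A).*

*Proof.* A star-shaped set is contractible, so its Euler characteristic is $1$. Sufficiency follows from Proposition 3.8 and Theorem 4.1. Necessity follows from conclusion (ii). □

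*Remark 4.3.* Theorem 1.1 is the case of Corollary 4.2 in which $K$ is convex, $F$ has convex values, and (A) holds. The principal gain is the class of feasible sets. On convex sets, existence theorems with contractible values go back to Saigal [26].

For explicit constraints, the result can be stated without Definition 3.1.

**Corollary 4.4.** *Let $K$ and $M$ be as in Corollary 3.4(ii), with $\chi(K)\ne0$, and let $F$ be upper semicontinuous with compact acyclic values. Suppose that the points $x\in K$ satisfying $0\in\theta F(x)+x+M(x)$ for some $\theta\ge0$ form a bounded set. Then*

$$0\in F(x)+\varepsilon x+M(x)$$

*has a solution in $K$ for every $\varepsilon\ge0$, and its solutions for $\varepsilon>0$ are uniformly bounded.*

*Proof.* By (3.5), condition (S) holds, and the solutions given by Theorem 4.1(i) and (iii) satisfy the inclusion. The bound follows from the hypothesis with $\theta=1/\varepsilon$. □

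The next theorem treats general variational inequalities and needs coercivity on one sphere only.

**Theorem 4.5.** *Let $K$ be closed and locally contractible, $X\subset\mathbb R^m$, and $R>0$. Let $g:X\to K$ be continuous, with $g^{-1}(K_R)$ compact and $g^{-1}(x)$ acyclic for all $x\in K_R$. Let $G:X\to2^{\mathbb R^n}$ be upper semicontinuous with compact acyclic values. Suppose that*

$$0\notin\theta G(u)+g(u)+N_K(g(u))\qquad\text{whenever }\theta\ge0\text{ and }\|g(u)\|=R,$$

*and that $\chi(K_R)\ne0$. Then the sets*

$$U_\varepsilon:=\{u\in g^{-1}(K_R):0\in G(u)+\varepsilon g(u)+N_K(g(u))\},\qquad\varepsilon\ge0,$$

*are nonempty, and $\emptyset\ne\limsup_{\varepsilon\to0+}U_\varepsilon\subset U_0$.*

*Proof.* Let $\Gamma$ be the graph of $G$ over $g^{-1}(K_R)$, which is compact, and put $p(u,u^*):=g(u)$. The projection $p^{-1}(x)\to g^{-1}(x)$ is a Vietoris map, so $p^{-1}(x)$ is acyclic by Lemma 2.2. Thus $p$ is a Vietoris map onto $K_R$.

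By (4.1), the map $q(u,u^*):=u^*+\varepsilon g(u)$ satisfies (3.8). Theorem 3.10 gives $U_\varepsilon\ne\emptyset$. The last assertion follows from the compactness of $\Gamma$ and the closedness of the graph of $N_K$, as in Theorem 4.1(iii). □

With $X=K$ and $g=I$, this is a version of Theorem 4.1 for the solutions in $K_R$, under (S$_R$) and $\chi(K_R)\neq0$.

We turn to the necessity of the hypotheses. On connected smooth manifolds, the condition on the Euler characteristic is exact.

**Proposition 4.6.** *Let $K$ be a connected smooth submanifold without boundary, closed in $\mathbb R^n$, whose norm-critical points form a bounded set. If $\chi(K)=0$, there is a continuous single-valued $F$ satisfying (T) such that $\mathrm{SOL}(F+\varepsilon I,K)=\emptyset$ for all small $\varepsilon\ge0$.*

*Proof.* Let $u(x)$ be the tangential component of $x$. Choose $R>0$ such that $u(x)\ne0$ for $\|x\|\ge R$. Then $K_R$ is a compact manifold, and $u$ points outward along its boundary. By Lemma 3.7(ii), $K_R$ is connected and $\chi(K_R)=0$.

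Lemma 2.4 gives a continuous tangent field $F$ on $K$ without zeros which equals $u$ for $\|x\|\ge R$. Condition (T) holds with $w=-u(x)$. For small $\varepsilon\geq0$, the tangential component $F+\varepsilon u$ of $F+\varepsilon I$ has no zero. □

**Example 4.7** (local contractibility cannot be deleted). In polar coordinates $(s,\phi)$, let $v$ be the planar field $\dot s=(s-1)(2-s)$, $\dot\phi=1$. Let $K$ consist of the circles $s=1$ and $s=2$ and one complete orbit between them. This set is compact, so (S) holds for every $F$. Its path components are two circles and a copy of $\mathbb R$, so $\chi(K)=1$.

For $F(x)=(-x_2,x_1)$ and $\varepsilon\ge0$, we have $\langle F(x)+\varepsilon x,v(x)\rangle=s^2+\varepsilon s\dot s>0$ on $K$. Proposition 3.2(iii), applied to $-v$, shows that there is no solution.

**Example 4.8** (the value $\theta=0$ cannot be deleted from (S)). Write $\mathbb R^3$ as the union of standard solid tori $T_k$, each contained in a ball in the interior of the next. The manifolds $T_1$ and $T_{k+1}\setminus\operatorname{int}T_k$ are connected, and they and their boundary components have Euler characteristic $0$. By Lemma 2.4, there is a continuous field $u$ on $\mathbb R^3$ without zeros which points out of every $T_k$.

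Choose a smooth $\mu\ge1$ that increases by $1$ across a thin collar of the boundary of each $T_k$ and is locally constant elsewhere. With sufficiently thin collars, $d\mu(u)\ge0$. Let $\pi$ be the inverse stereographic projection of $\mathbb R^3$ into the unit sphere of $\mathbb R^4$. Then $e:=\mu\pi$ is a proper embedding, so $K:=e(\mathbb R^3)$ is a contractible submanifold, closed in $\mathbb R^4$.

The tangent field $F(e(z)):=de(z)u(z)$ has no zero, and $\langle F(e(z)),e(z)\rangle=\mu\,d\mu(u)\ge0$. Hence $\langle F(x)+\varepsilon x,F(x)\rangle>0$ on $K$ for all $\varepsilon\ge0$. So the requirement in (S) holds for every $\theta>0$, while no regularized problem has a solution.

**Example 4.9** (the Clarke cone cannot replace $N_K$). Let

$$K=\{x\in\mathbb R^3:x_1^2+x_2^2=x_3^4,\ x_3\ge0\},\qquad F(x)=(x_1-x_2,\ x_1+x_2,\ x_3-1).$$

The set $K$ is semialgebraic and homeomorphic to a plane, and $F$ is strongly monotone. Away from $0$, $K$ is smooth, with tangent vectors $a=(-x_2,x_1,0)$ and $b=(2x_1,2x_2,x_3)$. Condition (T) holds with $w=-b$.

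Since $\langle F(x)+\varepsilon x,a\rangle=x_1^2+x_2^2$, only $x=0$ can be a solution, for either cone. Proximal normals at $0$ satisfy $\xi_3\le0$, and limits at $0$ of normals at smooth points satisfy $\xi_3=0$. Therefore $-F(0)=(0,0,1)\notin N_K^C(0)$.

Thus the problem with $N_K^C$ has no solution for any $\varepsilon\ge0$. By Theorem 4.1, the origin solves the problem with $N_K$.

**Example 4.10** (the limiting cone fails even on a complementarity set). Let $K=\{x\in\mathbb R^3:\min\{x_1,x_2\}=0\}$. Theorem 3.3 with $\psi=|\min\{x_1,x_2\}|$ shows that every $\xi\in N_K(x)$ satisfies

$$\xi_3=0,\qquad x_1\xi_1=x_2\xi_2=0,\qquad\xi_1\xi_2\ge0.\tag{4.2}$$

These are the conditions of C-stationarity, whose topological role in optimization was established in [27].

Fix $\alpha_1,\alpha_2>0$. Let $u(x)\in\mathbb R^2$ be the vector $(x_1-x_2,x_3)$ rotated through an angle that depends continuously on $\|x\|$, equals $\pi$ for $\|x\|\le1$, and equals $0$ for $\|x\|\ge2$. Then $\|u(x)\|=\|x\|$ on $K$. Put

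$$\beta(x):=\max\{1-\|x\|,0\},\qquad F:=(u_1-\alpha_1\beta,\ -u_1-\alpha_2\beta,\ u_2).$$

Condition (A) holds with $y=0$ and $r=2$.

For $\|x\|\ge1$, conditions (4.2) with $\xi=-F(x)$ force $u(x)=0$, which is impossible. For $\|x\|<1$, we have $F_3=-x_3$, and $F_i=-x_i-\alpha_i\beta<0$ whenever $x_i>0$, $i=1,2$. So (4.2) forces $x=0$.

By Theorem 4.1, the origin is the unique solution, with normal vector $(\alpha_1,\alpha_2,0)$. As $\alpha_1,\alpha_2>0$ were arbitrary, none of these vectors can be removed from $N_K(0)$. None of them lies in $N_K^L(0)$, since no proximal normal to $K$ has its first two coordinates both positive.

Hence the problem with $N_K^L$ has no solution for $\varepsilon=0$. By Theorem 4.1(ii), the inclusion $N_K^L\subset N_K$, and the closedness of the graph of $N_K^L$, it has none for small $\varepsilon>0$ either.
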